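# OSCILLATION REGULARIZATION BY ONE RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gu, Zheng and Tomasi restore a signal $f$ of length $L$ by minimizing

$$\|f-g\|_1+\lambda\cdot\#\{\text{local extrema of } g\},\qquad \lambda\ge 0 .$$

Their main result is that a global minimizer can be found in $O(VL)$ time over an alphabet of $V$ values, and in time polynomial in $L$ over the reals. Their proof uses two dynamic programs, four auxiliary tables and linear programming.

We give a self-contained proof of both statements from one three-term recurrence. Each sample is labeled with the direction in which the signal may leave it, and each change of label costs $\lambda$. Over a finite alphabet, the proof allows any error that is a sum of per-sample losses. Over the reals, it allows any nondecreasing concave function of the absolute residual as the loss, including the $\ell_1$ loss and its truncation, and it gives $O(L^2)$ time.

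***Index Terms*—** Oscillation, Regularization, Piecewise Monotone Approximation, Dynamic Programming

## 1. INTRODUCTION

A penalty on the number of local extrema suppresses noise without charging for the height of a jump. The penalty is not convex, yet Gu, Zheng and Tomasi [1] showed that the resulting problem on a chain has efficient exact algorithms. This paper gives a simpler proof of that result.

The input is a vector $f\in\mathcal V^L$, with $\mathcal V=\{1,\dots,V\}$ or $\mathcal V=\mathbb R$, and a parameter $\lambda\ge0$. Running times count arithmetic operations, comparisons and evaluations of the loss.

### 1.1. Literature Review

Exact methods for piecewise monotone fitting work either with segments or with values.

*Segment methods* fit a monotone function to each candidate interval and then choose the best partition by dynamic programming. Demetriou and Powell [2] did this for least squares with a prescribed number of pieces, and Demetriou [3] for the $\ell_1$ error. The real-valued algorithm of [1] is of this kind and solves a linear program for each interval and direction. The isotonic regression algorithms of Stout [4] or Rote [5] can replace those linear programs, but the proof then still has an inner and an outer algorithm to analyze.

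*Value methods* tabulate the best cost of a prefix as a function of its last value. For monotone fitting on a grid of values, this is a standard dynamic program; see, for example, Lim [6]. The finite-alphabet algorithm of [1] adds an up/down state. The graph-constrained framework of Hocking et al. [7] and Runge et al. [8] allows general states and includes multimodal regression. It handles real values by maintaining piecewise analytic cost functions.

For $\ell_1$ total variation denoising, some minimizer uses only values that occur in the data. This is due to Alliney [9]. Storath, Weinmann and Unser [10] reproved it by moving constant pieces up or down, and used it to apply a finite-alphabet algorithm to real data.

### 1.2. Outgoing Directions

In [1], the state records the direction from which a sample was *reached*. From either state the next step may go up or down. Each of the two cost tables is therefore accompanied by a table of prefix minima and a table of suffix minima.

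We record the direction in which a sample may be *left*, and we allow either label at a tie. Each state then needs only one running minimum, and these two running minima satisfy a recurrence by themselves. The labels also impose only weak inequalities, which survive when neighboring levels of $g$ are merged. This reduces the real range to a finite one.

### 1.3. Our Contributions

First, we prove both algorithmic results of [1] with one recurrence and two short lemmas. We use no auxiliary tables, segmentation, isotonic regression subroutine or linear programming. Second, over the reals the same proof gives $O(L^2)$ time and covers the truncated $\ell_1$ error, which [1] mentions but its linear program does not express. Third, we prove the interval-counting identity that [1] states without proof, after a necessary correction for ties.

Several ingredients are borrowed. The up/down state comes from [1]. With one direction only, our recurrence is the standard one for monotone fitting. The reduction to data values adapts the argument of [10]. Our contribution is the formulation in which these ingredients suffice.

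### 1.4. Organization

Section 2 states the theorem and replaces extrema by changes of label. Section 3 proves the theorem. Section 4 gives an example and compares the proofs, and Section 5 closes the paper.

## 2. OSCILLATION AND DIRECTIONS

**Definition 1** (Local Extremum [1])**.** *An integer interval $[i,j]$ with $1<i\le j<L$ is a local extremum of $g$ if $g$ is constant on it, and $g[i-1]$ and $g[j+1]$ are both smaller or both larger than that constant.*

Let $\mathrm{osc}(g)$ count these intervals, and let $e(l,x)$ be the loss for using value $x$ at position $l$. The objective is

$$E(g)=\sum_{l=1}^L e(l,g[l])+\lambda\,\mathrm{osc}(g),\qquad g\in\mathcal V^L. \tag{1}$$

**Main Theorem.** *Let $\lambda\ge0$.*

*(a) If $\mathcal V=\{1,\dots,V\}$, then for any real-valued loss $e$, a minimizer of $E$ can be computed in $O(VL)$ time.*

*(b) Let $\mathcal V=\mathbb R$ and $e(l,x)=\rho(|f[l]-x|)$, where $\rho:[0,\infty)\to\mathbb R$ is nondecreasing and concave. Then a minimizer of $E$ exists and can be computed in $O(KL)$ time, where $K\le L$ is the number of distinct values of $f$.*

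The two error measures named in [1] are $\rho(t)=t$ and $\rho(t)=\min\{t,C\}$.

**Definition 2** (Directed Function)**.** *A directed function of length $n\le L$ is a pair $g\in\mathcal V^n$, $s\in\{+1,-1\}^n$ such that*

$$s[l]\,\big(g[l+1]-g[l]\big)\ge0\qquad(1\le l<n). \tag{2}$$

*A turn is an index $l<n$ with $s[l]\ne s[l+1]$. The cost of $(g,s)$ is $\sum_{l=1}^n e(l,g[l])$ plus $\lambda$ for each turn.*

**Lemma 1.** *For each $g\in\mathcal V^L$, the least number of turns of a directed function $(g,s)$ is $\mathrm{osc}(g)$.*

*Proof.* Call $l<L$ a *strict step* if $g[l+1]\ne g[l]$. Condition (2) forces $s[l]$ at strict steps and leaves it free elsewhere. By Definition 1, $[i,j]$ is an extremum exactly when $i-1$ and $j$ are consecutive strict steps of opposite sign. Every $s$ satisfying (2) turns between each such pair, so it has at least $\mathrm{osc}(g)$ turns. For equality, start with the first forced sign (either sign if there is none) and change sign only when forced. ∎

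Since $\lambda\ge0$, it follows that $E(g)$ is the least cost of a directed function $(g,s)$. **It therefore suffices to find a cheapest directed function of length $L$.**

**Remark** (not used below)**.** Theorem 1 of [1] states that

$$\mathrm{osc}(g)=\mathrm{asc}(g)+\mathrm{des}(g)-1\quad\text{if }\mathrm{osc}(g)\ge1 .$$

Here $\mathrm{asc}$ counts the maximal intervals $[i,j]$, $i<j$, on which $g$ is nondecreasing, and $\mathrm{des}$ does the same for $-g$. Constant intervals must be left out of these counts. Otherwise $g=(3,2,2,1,2)$ is a counterexample: it has one extremum and three such intervals, $[1,4]$, $[2,3]$ and $[4,5]$.

With that correction, the identity holds for every nonconstant $g$. List the signs of the strict steps in order. The strict steps of a nonconstant maximal nondecreasing interval form one maximal run of plus signs, and each such run arises from exactly one interval. The same holds for nonincreasing intervals and minus signs. So the list has $\mathrm{asc}(g)+\mathrm{des}(g)$ runs. By the proof of Lemma 1 it has $\mathrm{osc}(g)$ sign changes, which gives the identity.

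## 3. THE ALGORITHM

### 3.1. Finite Range: Proof of (a)

For $l\ge1$, $v\in\mathcal V$ and $\sigma=\pm1$, let $c(l,v,\sigma)$ be the least cost of a directed function of length $l$ that ends with label $\sigma$ and may continue to the value $v$. That is,

$$s[l]=\sigma\quad\text{and}\quad\sigma\,(v-g[l])\ge0. \tag{3}$$

Set $c(0,v,\sigma)=0$. Also set $c(l,0,+1)=c(l,V+1,-1)=\infty$, since nothing satisfies (3) in these two cases. Then

$$\boxed{\;c(l,v,\sigma)=\min\begin{cases}c(l,\,v-\sigma,\,\sigma)\\ c(l-1,\,v,\,\sigma)+e(l,v)\\ c(l-1,\,v,\,-\sigma)+e(l,v)+\lambda\end{cases}} \tag{4}$$

To prove (4), split the directed functions satisfying (3) by their last value.

- Those with $g[l]\ne v$ have $\sigma(v-g[l])\ge1$. They are exactly the candidates for $c(l,v-\sigma,\sigma)$.
- Those with $g[l]=v$ are, by (2), exactly the results of appending value $v$ and label $\sigma$ to a candidate for $c(l-1,v,\sigma)$ or for $c(l-1,v,-\sigma)$. Appending costs $e(l,v)$, plus $\lambda$ in the second case. For $l=1$ there is one such function, of cost $e(1,v)$, which agrees with (4) because $\lambda\ge0$.

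Fill the table by increasing $l$, letting $v$ increase when $\sigma=+1$ and decrease when $\sigma=-1$. Each of the $2VL$ entries takes constant time.

Every directed function of length $L$ is a candidate for $c(L,V,+1)$ or $c(L,1,-1)$, so the smaller of these entries is the optimal cost. From that entry, follow the minimizing terms of (4) back to $l=0$, and set $g[l]=v$ whenever the second or third term is used. No entry is visited twice, so this recovers a minimizer in $O(VL)$ time. ∎

### 3.2. Infinite Range: Proof of (b)

**Lemma 2.** *Under the assumptions of (b), every directed function $(g,s)$ of length $L$ can be replaced, at no greater cost, by one that uses only values of $f$.*

*Proof.* We keep $s$ fixed and apply nondecreasing maps to the values of $g$, which preserves (2). First clip $g$ to $[\min f,\max f]$. No residual grows, so neither does the cost.

Suppose $g$ still takes a value $x$ that $f$ does not. Let $a<x<b$ be the neighbors of $x$ among the values of $f$ and $g$ together. Move all samples of $g$ at level $x$ to a common level $y\in[a,b]$. No value of $f$ lies strictly between $a$ and $b$, so each $|f[l]-y|$ is affine in $y$ and the cost is concave in $y$. Hence $y=a$ or $y=b$ is no worse than $y=x$. This choice lowers by one the number of values of $g$ that are not values of $f$. Repeat until there are none. ∎

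List the distinct values $a_1<\dots<a_K$ of $f$, which takes $O(KL)$ time by insertion. Condition (2) depends only on the order of the values. Section 3.1, with alphabet $\{1,\dots,K\}$ and loss $(l,v)\mapsto e(l,a_v)$, therefore finds a cheapest directed function with values in $\{a_1,\dots,a_K\}$ in $O(KL)$ time. By Lemma 2, it is cheapest over $\mathbb R$ as well. ∎

## 4. EXAMPLE AND COMPARISON

Table 1 evaluates (4) on a small input. The optimum is $c(6,1,-1)=2.5$. Tracing back gives $g=(1,3,3,1,1,1)$, which has error $1$ and one extremum.

**Table 1.** The entries for $v=1,2,3$, with $f=(1,3,3,1,1,2)$, $\lambda=1.5$ and the $\ell_1$ error.

| $l$ | $f[l]$ | $c(l,\cdot,+1)$ | $c(l,\cdot,-1)$ |
|---|---|---|---|
| 1 | 1 | 0, 0, 0 | 0, 1, 2 |
| 2 | 3 | 2, 1, 0 | 1.5, 1.5, 1.5 |
| 3 | 3 | 4, 2, 0 | 1.5, 1.5, 1.5 |
| 4 | 1 | 3, 3, 2 | 1.5, 2.5, 3.5 |
| 5 | 1 | 3, 3, 3 | 1.5, 3.5, 5.5 |
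| 6 | 2 | 4, 3, 3 | **2.5**, 3.5, 5.5 |

Table 2 lists what each proof needs. Its middle column is the proof of [1] with the linear programs replaced by a dedicated isotonic regression algorithm, run once from each starting position in each direction.

**Table 2.** Ingredients of the proofs for the $\ell_1$ error.

| | Proof in [1] | [1] with [4] or [5] | This paper |
|---|---|---|---|
| Recurrences, up to up/down symmetry and excluding subroutines | 4 | 4 | 1 |
| $L\times V$ arrays for the finite range | 6 | 6 | 2 |
| Separate algorithm for the real range | yes | yes | no |
| Imported result | polynomial-time linear programming | $\ell_1$ isotonic regression | none |
| Time for the real range | $O(L^2)$ linear programs | $O(L^2\log L)$ | $O(L^2)$ |

The framework of [7, 8] also avoids segmentation, but it must construct lower envelopes and running minima of piecewise functions. A time bound there requires a bound on the number of pieces. Here every table entry is a single number, and the time bound is the size of the table.

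For the $\ell_1$ error and its truncation, each finite entry is a signed sum of $O(L)$ input numbers. On rational inputs, the algorithm for the real range is therefore strongly polynomial.

## 5. CONCLUSIONS

Both algorithmic results of [1] follow from recurrence (4), whose proof asks only whether the last sample equals $v$. The real range adds one concavity argument. That argument does not extend to the squared error: for $f=(0,1,0)$ and $\lambda=1$, the fit $(0,\tfrac12,\tfrac12)$ has objective $\tfrac12$, while every fit with values in $\{0,1\}$ has objective at least $1$. Over a finite alphabet, the squared error is covered by part (a).
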